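\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

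\title{From identifiability to interpolation in Prony's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prony's method identifies the support of a Dirac ensemble at the latest one degree after the associated Vandermonde matrix has reached full rank.
We study the converse: if the support is identified at degree $n\ge2$, when does the Vandermonde matrix reach full rank?
On spheres of dimension $m=2,3,4$ this happens by degree $m(n-1)+1$, which is optimal, and in all higher dimensions by degree $2^{m-2}(n-1)$.
The same argument shows that the isolated real zeros of polynomials of degree $n$ in $d$ variables admit interpolation in degree $\max\{d,2^{d-2}\}(n-1)$, whatever the complex zero locus is.
This bound is linear in $n$, whereas counting the zeros gives about $n(2n-1)^{d-1}$.
\end{abstract}

\section{Introduction}

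Prony's method reconstructs a Dirac ensemble $\mu=\sum_{j=1}^M\hat f_j\delta_{x_j}$ with support $\Omega\subset\Sp^{d-1}$ in two steps.
First, the moments of order up to $2n$ are arranged in a matrix
\begin{equation*}
 \tilde H_n=Y_n^\top DY_n,\qquad D=\diag(\hat f_1,\dots,\hat f_M),
\end{equation*}
where $Y_n$ is the Vandermonde matrix of the spherical harmonics of degree up to $n$, and one computes the common zeros on the sphere of the polynomials in $\ker\tilde H_n$.
Second, one solves a Vandermonde system for the coefficients.
Kunis, M\"oller, and von der Ohe \cite{KuMoOh16} proved that the first step returns $\Omega$ at degree $n+1$ whenever $\rank Y_n=M$.

They also state a converse \cite[Rem.~3.4]{KuMoOh16}, namely that a finite set which is cut out in degree $n$ admits interpolation in degree $n$.
Their theorems do not depend on this statement, and by the Cayley--Bacharach theorem it fails for a planar $3\times3$ grid.
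We ask for the correct converse: \emph{how far can interpolation lag behind identification?}
The answer tells how many moments the second step needs once the first one has succeeded, and when the rank of the moment matrix becomes $M$.
The interpolation degree also enters the analysis of total variation minimization \cite{GaHeJuVe18}, where its possible excess over the degree of the equations is noted in Remark~3.5, and of moment methods for finite real varieties \cite{LaLaRo08,BaMo20}.

Isolated \emph{complex} zeros of polynomials of degree $n$ in $d$ variables admit interpolation in the Macaulay degree $d(n-1)$, see \cite{EiGrHa96} for complete intersections and \cite{BeEiLa91,ChPh99} for the treatment of excess components.
There are related bounds for isolated singularities of complex hypersurfaces, see e.g.\ \cite{MuPo19}.
On the sphere, however, only \emph{real} zeros are computed, and an isolated real zero can lie on complex components of large dimension with complicated singularities.
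The best general bound known to us in this situation combines interpolation in degree $M-1$ with Milnor's estimate $M\le n(2n-1)^{d-1}$ \cite{Mi64}.
The degree bounds for general real radicals \cite{BeNe93,SaYaZh18} are likewise powers of $n$ whose exponent grows with the dimension.

We prove that the isolated real zeros admit interpolation in degree
\begin{equation*}
 \max\{d,\,2^{w-1}(d-w)\}\,(n-1)\le\max\{d,\,2^{d-2}\}\,(n-1),
\end{equation*}
where $w$ is the dimension of the complex zero locus.
Thus the optimal Macaulay bound remains valid over the reals if $d\le4$ or $w\le1$, and zero-dimensional real radicals are always generated in a degree linear in $n$.
The corresponding results are optimal on $\Sp^2$, $\Sp^3$, $\Sp^4$ and on $\T^2$, $\T^3$.
We do not know whether the exponential factor is necessary in higher dimensions.

The proof cuts down log canonical centres, a technique developed for Fujita's conjecture \cite{AnSi95,He97,Ka97}, and controls their canonical classes by subadjunction, as is done e.g.\ in \cite{HaMc06}.
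As in algorithms for real radicals \cite{BeNe93}, the real structure enters through the fact that a real variety of positive dimension is singular at its isolated real points.
The new step is to cut with the ramification divisor of a projection of the centre.
It passes through all the points in question at once, so that their number never enters the estimates.
After collecting the tools, we prove a general interpolation theorem, apply it to the torus and the sphere, and end with a summary.

\section{Preliminaries}\label{sect:pre}

Let $\Pi_n$ be the space of real polynomials in $d$ variables of degree at most $n$.
As in \cite{KuMoOh16}, $\V(P)$ is the real zero locus of $P\subset\Pi_n$, and $\V_V(P)$ is the zero locus within a set $V$.
For a finite set $\Omega$ we write $\I(\Omega)$ for its vanishing ideal, $\I_n(\Omega):=\I(\Omega)\cap\Pi_n$, and $\calA_n^\Omega\colon\Pi_n\to\R^\Omega$ for the evaluation map.

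Affine space, torus, and sphere will be treated simultaneously.
Throughout, $X$ is a smooth irreducible complex subvariety of dimension $m\ge1$ of a projective space, defined by real equations, and $L$ is its hyperplane class.
We assume that its canonical class satisfies
\begin{equation}\label{eq:rho}
 K_X\sim(\rho-m-1)L\quad\text{for some }\rho\in\N_0.
\end{equation}
We have $\rho=0$ for $\PP^m$, $\rho=1$ for a quadric, and $\rho=m-1$ for $(\PP^1)^m$ in the Segre embedding.
The elements of $\Gamma_n:=H^0(X,\OO_X(n))$ are called \emph{forms} of degree $n$, and those fixed by complex conjugation are called real.
A finite set $\Omega\subset X$ is \emph{interpolating in degree $k$} if the evaluations at its points, in fixed homogeneous coordinates, are linearly independent on $\Gamma_k$.

By a \emph{boundary} we mean a finite sum $\Delta=\sum_it_i\dv f_i$ with non-zero forms $f_i$ and rational $t_i\ge0$, where coefficients larger than one are allowed.
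Its degree is $\deg\Delta:=\sum_it_i\deg f_i$, and it is called real if the $f_i$ can be chosen real.

\begin{definition}
Let $E$ be a prime divisor on a smooth variety $Y$ with a proper birational morphism $Y\to X$.
The image of $E$ in $X$ is its \emph{centre}, and its \emph{log discrepancy} is
\begin{equation*}
 a_E(\Delta):=1+\ord_EK_{Y/X}-\ord_E\Delta.
\end{equation*}
We call $\Delta$ \emph{log canonical (lc) at $x$} if $a_E(\Delta)\ge0$ for all $E$ whose centre contains $x$, and \emph{klt at $x$} if all these inequalities are strict.
An \emph{lc centre} of $\Delta$ is the centre of some $E$ with $a_E(\Delta)=0$, provided that $\Delta$ is lc at its general point.
\end{definition}

These notions are local, also apply to real coefficients, and can be checked on finitely many divisors of one log resolution, see \cite[Ch.~9]{La04}.
We use the following consequences.
Both conditions are Zariski open in $x$.
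If $\Delta$ is lc at $x$, then $\theta\Delta$ is klt at $x$ for $0<\theta<1$.
If $\Delta$ is lc at $x$ and $G$ is a boundary with $x\in\supp G$, then
\begin{equation*}
 t=\lct_x(\Delta;G):=\max\{s\ge0:\Delta+sG\text{ is lc at }x\}
\end{equation*}
is rational, and $\Delta+tG$ has an lc centre which contains $x$ and lies in $\supp G$.
In addition, we need four known results.

\begin{lemma}[Nadel vanishing, {\cite[Thm.~9.4.8]{La04}}]\label{lem:nadel}
The zero locus of the multiplier ideal $\JJ(\Delta)\subset\OO_X$ is the set of points at which $\Delta$ is not klt.
If $k>\deg\Delta+\rho-m-1$, then $H^1(X,\JJ(\Delta)\otimes\OO_X(k))=0$.
\end{lemma}

\begin{lemma}[Minimal centres, {\cite[Prop.~1.5, Thm.~1.6]{Ka97}}]\label{lem:minimal}
Let $\Delta$ be lc but not klt at $x$.
Then there is an lc centre $W_x(\Delta)$ through $x$ which is contained in all lc centres through $x$, and it is normal at $x$.
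\end{lemma}

\begin{lemma}[Subadjunction, {\cite{Ka98}, \cite[Thm.~1.2]{FuHa23}}]\label{lem:subadj}
Let $W$ be an lc centre of $\Delta$, let $\nu\colon W^\nu\to W$ be its normalization, and let $\eps>0$ be rational.
Then there is an effective Weil $\Q$-divisor $B$ on $W^\nu$ with
\begin{equation*}
 \nu^*(K_X+\Delta+\eps L)\sim_\Q K_{W^\nu}+B.
\end{equation*}
\end{lemma}

The version in \cite{FuHa23} does not require $\Delta$ to be lc everywhere.
It writes $\nu^*(K_X+\Delta)-K_{W^\nu}$ as an effective $\Q$-divisor plus the push-forward of a nef $\Q$-divisor from a resolution of $W^\nu$.
The nef divisor becomes big after adding the pull-back of $\eps L$, which gives the form stated above.

\begin{lemma}[Summation, {\cite{Ta06}, \cite[Cor.~2]{JoMi08}}]\label{lem:sum}
Let $g_1$, $g_2$, and $g_1+g_2$ be non-zero elements of $\OO_{X,y}$ and let $\alpha>0$.
If $\Delta+\alpha\dv(g_1+g_2)$ is klt at $y$, then so is $\Delta+\lambda_1\dv g_1+\lambda_2\dv g_2$ for some real $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=\alpha$.
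\end{lemma}

Indeed, the cited formula expresses the multiplier ideal of $\Delta$ and $\langle g_1,g_2\rangle^\alpha$ as the sum of the ideals $\JJ(\Delta+\lambda_1\dv g_1+\lambda_2\dv g_2)$ over $\lambda_1+\lambda_2=\alpha$.
By assumption this sum is the unit ideal of the local ring, and hence so is one summand.

\section{Main results}\label{sect:main}

The first subsection contains the interpolation theorem on $X$ and its affine version.
The other two apply it to trigonometric and spherical moments and give matching lower bounds in low dimensions.

\subsection{Isolated real zeros and interpolation}

Let $n\ge2$, let $P\subset\Gamma_n$ be a set of real forms with complex zero locus $Z\subset X$, and let $\Omega\ne\emptyset$ be a finite set of real points which are isolated in $Z(\R)$ for the Euclidean topology.
Since $X(\R)$ is a manifold of dimension $m$, we have $Z\ne X$ and thus
\begin{equation*}
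 w:=\max_{x\in\Omega}\dim_xZ\le m-1.
\end{equation*}
We fix a non-empty subset $S\subset\Omega$ and look for a form of small degree which vanishes at all points of $S$ but one.
For a boundary $\Delta$, let $S(\Delta)$ be the set of points of $S$ at which $\Delta$ is lc.

\begin{definition}
A real boundary $\Delta$ is \emph{admissible} if it is klt at no point of $S$, if $S(\Delta)\ne\emptyset$, and if $W_x(\Delta)\subset Z$ for all $x\in S(\Delta)$.
If moreover $W_x(\Delta)=W$ for all $x\in S(\Delta)$, then $(\Delta,W)$ is called an \emph{adapted pair}, and its \emph{weight} is
\begin{equation*}
 \kappa(\Delta,W):=\deg\Delta+\rho-m+\dim W.
\end{equation*}
\end{definition}

\begin{lemma}\label{lem:select}
Let $\Delta$ be admissible and $\eps>0$.
Then there is an adapted pair $(\Delta',W)$ with $\deg\Delta'\le\deg\Delta+\eps$ and $W=W_x(\Delta)$ for some $x\in S(\Delta)$.
\end{lemma}
\begin{proof}
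Among the centres $W_x(\Delta)$, $x\in S(\Delta)$, choose one of maximal dimension and call it $W$.
Let $S_0:=\{x\in S(\Delta):W_x(\Delta)=W\}$.
For $y\in S(\Delta)\setminus S_0$ we have $W_y(\Delta)\cap S_0=\emptyset$.
Otherwise Lemma~\ref{lem:minimal} would give $W\subset W_y(\Delta)$, and equality would follow from the choice of $W$.
Hence some form $h$ vanishes on all these centres $W_y(\Delta)$ and at no point of $S_0$.
The real form $h\bar h$ has the same properties.

Let $\Delta':=\Delta+\eta\dv(h\bar h)$ with a small rational $\eta>0$.
It agrees with $\Delta$ near $S_0$.
It is not lc at $y\in S(\Delta)\setminus S_0$, since a divisor $E$ with centre $W_y(\Delta)$ and $a_E(\Delta)=0$ has $a_E(\Delta')<0$.
Thus $S(\Delta')=S_0$, and $(\Delta',W)$ is adapted.
\end{proof}

\begin{lemma}\label{lem:start}
For every $\eps>0$ there is an adapted pair $(\Delta,W)$ with $v:=\dim W\le w$ and
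\begin{equation*}
 \kappa(\Delta,W)\le(m-v)(n-1)+\rho+\eps.
\end{equation*}
\end{lemma}
\begin{proof}
By Bertini's theorem and the Zariski density of real coefficients, there are non-zero real linear combinations $f_0,\dots,f_m$ of elements of $P$ such that $\sum_i\dv f_i$ is reduced with simple normal crossings on $X\setminus Z$.
Let
\begin{equation*}
 G:=\frac1{m+1}\sum_{i=0}^m\dv f_i,\qquad t:=\max_{x\in S}\lct_x(0;G).
\end{equation*}
The boundary $G$ has degree $n$ and multiplicity at least one along every subvariety $C\subset Z$.
If $tG$ is lc at the general point of such a $C$, then blowing up $C$ shows
\begin{equation}\label{eq:codim}
 t\le m-\dim C.
\end{equation}
Taking for $C$ a point at which the maximum is attained gives $t\le m$.
Hence $tG$ is klt on $X\setminus Z$, all its lc centres lie in $Z$, and $tG$ is admissible.
Lemma~\ref{lem:select} and \eqref{eq:codim} with $C=W$ yield an adapted pair with $\deg\Delta\le(m-v)n+\eps$.
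Finally, $v\le w$ because $W\subset Z$ meets $\Omega$.
\end{proof}

The isolation of the points enters the construction through the next lemma.

\begin{lemma}\label{lem:singular}
Let $(\Delta,W)$ be adapted and $\dim W>0$.
Then $W$ is invariant under conjugation, and it is normal and singular at every point of $S(\Delta)$.
In particular, $\dim W\ge2$.
\end{lemma}
\begin{proof}
Let $x\in S(\Delta)$.
Conjugation fixes $x$ and $\Delta$.
It therefore permutes the lc centres through $x$ and preserves the smallest one, which is $W$.
If $W$ were smooth at $x$, then its real points near $x$ would form a manifold of dimension $\dim W>0$ inside $Z(\R)$, contradicting $x\in\Omega$.
Normality is part of Lemma~\ref{lem:minimal}, and a normal point of a curve is smooth.
\end{proof}

\begin{lemma}\label{lem:ramification}
Let $(\Delta,W)$ be adapted with weight $\kappa$ and $\dim W>0$, and let $\eps>0$.
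Then there are $r\in\N$ and a real form $g$ with $g|_W\ne0$ and $\deg g\le r(\kappa+\eps)$ such that every $x\in S(\Delta)$ lies on a prime divisor $R_x\subset W$ along which $g|_W$ vanishes to order at least $r$.
\end{lemma}
\begin{proof}
We may assume that $\eps$ is rational.
Let $v:=\dim W$ and choose $v+1$ real linear forms without common zero on $W$.
They define a finite surjective morphism $\varphi\colon W^\nu\to\PP^v$ from the normalization.
Its ramification divisor $R$ is an effective Weil divisor with integer coefficients, is invariant under conjugation, and satisfies
\begin{equation*}
 R\sim K_{W^\nu}+(v+1)\nu^*L.
\end{equation*}
By Lemma~\ref{lem:singular}, $\nu$ is an isomorphism over a neighbourhood of each $x\in S(\Delta)$, and $W^\nu$ is singular at $x$.
So $\varphi$ is not \'etale at $x$.
For a finite surjective morphism from a normal to a smooth variety, the locus where it is not \'etale has pure codimension one \cite{Za58}.
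Hence a component $R_x$ of $R$ passes through $x$.
We identify it with its image in $W$.

Lemma~\ref{lem:subadj} and \eqref{eq:rho} give an effective $\Q$-divisor $B$ with
\begin{equation*}
 R+B\sim_\Q\Big(\deg\Delta+\rho-m-1+\frac\eps2+v+1\Big)\nu^*L=\Big(\kappa+\frac\eps2\Big)\nu^*L.
\end{equation*}
Thus there are $r_0\in\N$ with $b:=r_0(\kappa+\eps/2)\in\mathbb Z$ and a non-zero section $s$ of $\nu^*\OO_W(b)$ with $\dv s\ge r_0R$.
We have $b>0$ because $R\ne0$.

It remains to lift a power of $s$ to $X$.
The conductor $\mathfrak c\subset\OO_W$ is a non-zero ideal sheaf with $\mathfrak c\cdot\nu_*\OO_{W^\nu}\subset\OO_W$.
Fix a non-zero section $\tau$ of $\mathfrak c\otimes\OO_W(e)$ for some $e\in\N$.
Then $\tau s^j$ is a section of $\OO_W(jb+e)$.
By Serre's vanishing theorem, it is the restriction of a form $h_j$ on $X$ if $j$ is large.
Since $W$ and $R$ are invariant under conjugation, both $h_j$ and $\bar h_j$ are non-zero on $W$ and vanish to order at least $jr_0$ along every $R_x$.
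The assertion follows with $g:=h_j\bar h_j$ and $r:=2jr_0$ as soon as $e/(jr_0)\le\eps/2$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $(\Delta,W)$ be adapted with weight $\kappa$ and $\dim W>0$, and let $\eps>0$.
Then there is an adapted pair $(\Delta',W')$ with $W'\subsetneq W$ and
\begin{equation*}
 \kappa(\Delta',W')\le2\kappa-(\dim W-\dim W')+\eps.
\end{equation*}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ramification} with $\eps/2$, set $G:=\frac1r\dv g$, and let $t_x:=\lct_x(\Delta;G)$ for $x\in S(\Delta)$.

We first show $t_x\le1$, where we may assume $t_x>0$.
As $W$ is normal at $x$, it is smooth at a general point $y\in R_x$.
The boundary $\Delta+t_xG$ is lc at such a point.
In $\OO_{X,y}$ we can write
\begin{equation*}
 g=uh^r+q,\qquad h(y)=0,\qquad q|_W=0,
\end{equation*}
where $h$ lifts a local equation of $R_x$ in $W$.
If $q=0$, then $t_xG\ge t_x\dv h$ near $y$, and $t_x\le1$ follows.
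Otherwise, let $0<\theta<1$ be rational.
Then $\theta(\Delta+t_xG)$ is klt at $y$.
By Lemma~\ref{lem:sum},
\begin{equation*}
 \theta\Delta+\lambda_1\dv(uh^r)+\lambda_2\dv q
\end{equation*}
is klt at $y$ for some $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=\theta t_x/r$.
Testing this with a component of $\dv h$ gives $r\lambda_1<1$.
Now fix $E$ with centre $W$ and $a_E(\Delta)=0$.
Since $y\in W$ and $\ord_Eq\ge1$, testing with $E$ gives
\begin{equation*}
 \lambda_2<a_E(\theta\Delta)=(1-\theta)\ord_E\Delta.
\end{equation*}
Hence $\theta t_x<1+r(1-\theta)\ord_E\Delta$, and $\theta\to1$ yields $t_x\le1$.

Let $t:=\max_{x\in S(\Delta)}t_x$.
The real boundary $\Delta+tG$ is klt at no point of $S$, and $S(\Delta+tG)$ consists of the points $x\in S(\Delta)$ with $t_x=t$.
Through each of them passes an lc centre contained in $\supp G$.
Moreover, $W$ is still an lc centre, because $W\not\subset\supp G$.
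So Lemma~\ref{lem:minimal} gives
\begin{equation*}
 W_x(\Delta+tG)\subset W\cap\supp G\subsetneq W\subset Z.
\end{equation*}
Thus $\Delta+tG$ is admissible, and its degree is at most $\deg\Delta+\kappa+\eps/2$.
Lemma~\ref{lem:select} provides an adapted pair with $W'\subsetneq W$ and $\deg\Delta'\le\deg\Delta+\kappa+\eps$, which is the asserted inequality.
\end{proof}

\begin{lemma}\label{lem:end}
Let $(\Delta,\{x\})$ be adapted with weight $\kappa$, and let $k>\kappa-1$ be an integer.
Then $x\in S$, and some form of degree $k$ vanishes on $S\setminus\{x\}$ but not at $x$.
\end{lemma}
\begin{proof}
Every point of $S(\Delta)$ lies on its minimal centre, so $S(\Delta)=\{x\}$.
Fix $E$ with centre $\{x\}$ and $a_E(\Delta)=0$.
For a rational $\theta<1$ close to one and a general linear form $l$ vanishing at $x$, let
\begin{equation*}
 \Delta':=\theta\Delta+\eta\dv l,\qquad\eta:=(1-\theta)\ord_E\Delta<1.
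\end{equation*}
Then $a_E(\Delta')\le0$, so $\Delta'$ is not klt at $x$.
On the other hand, $\theta\Delta$ is klt in a neighbourhood of $x$, and the linear forms vanishing at $x$ have no other common zero.
Bertini's theorem on a log resolution of $\Delta$ and $\eta<1$ show that $\Delta'$ is klt at all other points of this neighbourhood.

If $\theta$ is close enough to one, then $\Delta'$ is lc at no point of $S\setminus\{x\}$, and $k>\deg\Delta'+\rho-m-1$.
The subscheme $N$ defined by $\JJ(\Delta')$ therefore contains $S$ and has $x$ as an isolated point.
By Lemma~\ref{lem:nadel}, the restriction $\Gamma_k\to H^0(N,\OO_N(k))$ is surjective.
We lift a section which does not vanish at $x$ and is zero on the other connected components of $N$.
\end{proof}

\begin{thm}\label{thm:main}
Let $X$ satisfy \eqref{eq:rho} and let $n\ge2$.
Let $\Omega$ be a finite set of isolated points of the real zero locus of a set of real forms of degree $n$, and let $w$ be the largest dimension of the complex zero locus at a point of $\Omega$.
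Then $\Omega$ is interpolating in every degree $k$ with
\begin{equation*}
 k\ge m(n-1)+\rho\qquad\text{and}\qquad k\ge2^{v-1}\big((m-v)(n-1)+\rho-1\big)\quad\text{for all }2\le v\le w.
\end{equation*}
\end{thm}
\begin{proof}
Suppose that the evaluations satisfy a non-trivial linear relation on $\Gamma_k$, and let $S\subset\Omega$ be its support.
By Lemma~\ref{lem:end}, we obtain a contradiction once we find an adapted pair with a zero-dimensional centre and weight less than $k+1$.

Fix $0<\eps<2^{-m}$.
Lemma~\ref{lem:start} gives an adapted pair $(\Delta_0,W_0)$ with $v:=\dim W_0\le w$ and weight
\begin{equation*}
 \kappa_0\le c+\eps,\qquad c:=(m-v)(n-1)+\rho\ge1.
\end{equation*}
If $v=0$, then $\kappa_0<k+1$ and we are done.
Otherwise we apply Lemma~\ref{lem:cut} repeatedly and get adapted pairs $(\Delta_i,W_i)$ with weights $\kappa_i$, $i=1,\dots,s$, such that the dimensions strictly decrease to $\dim W_s=0$.
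By Lemma~\ref{lem:singular}, dimension one does not occur.
Hence $v\ge2$ and $s\le v-1$, and the last step lowers the dimension by at least two.
Lemma~\ref{lem:cut} thus gives
\begin{equation*}
 \kappa_{i+1}-1+\eps\le2(\kappa_i-1+\eps)\quad\text{for }i<s-1,\qquad\kappa_s\le2(\kappa_{s-1}-1+\eps),
\end{equation*}
and we conclude
\begin{equation*}
 \kappa_s\le2^s(c-1+2\eps)\le2^{v-1}(c-1)+2^v\eps<k+1.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:affine}
Let $n\ge2$ and $P\subset\Pi_n$.
Let $\Omega\ne\emptyset$ be the set of isolated points of $\V(P)\subset\R^d$, and let $w$ be the dimension of the zero locus of $P$ in $\C^d$.
Then $\calA_k^\Omega$ is surjective for
\begin{equation*}
 k=\max\{d,\,2^{w-1}(d-w)\}\,(n-1)\le\max\{d,\,2^{d-2}\}\,(n-1).
\end{equation*}
For every degree compatible term order, $\I(\Omega)$ has a Gr\"obner basis in $\Pi_{k+1}$.
If $\V(P)$ is finite, this ideal is the real radical of $\langle P\rangle$.
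\end{corollary}
\begin{proof}
The set $\Omega$ is finite, since $\V(P)$ has finitely many connected components.
We homogenize $P$ in degree $n$ and apply Theorem~\ref{thm:main} with $X=\PP^d$ and $\rho=0$.
The sequence $2^{v-1}(d-v)$ is non-decreasing for $0\le v\le d-1$ and ends with $2^{d-2}$, so $k$ meets all conditions.
The Vandermonde matrix is real and thus has the same rank over $\R$ and over $\C$.
That surjectivity of $\calA_k^\Omega$ yields a Gr\"obner basis in $\Pi_{k+1}$ is shown in the proof of \cite[Thm.~3.3]{KuMoOh16}.
The last statement is the real Nullstellensatz.
\end{proof}

\begin{remark}\label{rem:grid}
For $d\le4$, and for $w\le1$ in every dimension, the corollary gives $k=d(n-1)$.
The classical grid example shows that this is optimal.
If $A\subset\C$ is finite and $\omega_A(z):=\prod_{a\in A}(z-a)$, then the divided difference on $A$ satisfies
\begin{equation}\label{eq:divdiff}
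 \sum_{a\in A}\frac{a^j}{\omega_A'(a)}=0,\qquad0\le j\le|A|-2.
\end{equation}
Let $A\subset\R$ and $|A|=n$, so that $A^d$ is cut out in degree $n$.
Every monomial of degree less than $d(n-1)$ has an exponent which is at most $n-2$.
It is therefore annihilated by the functional $p\mapsto\sum_{a\in A^d}p(a)/\prod_i\omega_A'(a_i)$.
\end{remark}

One might hope to reduce the real case to the complex one by using all polynomials of degree $n$ which vanish on $\Omega$.
This is not possible in general.

\begin{example}
In $\R^6$, consider the five quadrics
\begin{equation*}
 z_i^2-(x-i)(x-i-1),\quad i=1,\dots,4,\qquad z_5^2-(x-1)(5-x).
\end{equation*}
A real zero has $x\in\{1,\dots,5\}$ and exactly two vanishing coordinates $z_i$, so the real zero locus $\Omega$ consists of $40$ points.
Modulo the five quadrics, an element of $\I_2(\Omega)$ has the form
\begin{equation*}
 p(x)+\sum_iz_il_i(x)+\sum_{i<j}c_{ij}z_iz_j,\qquad\deg p\le2,\quad\deg l_i\le1.
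\end{equation*}
Since $\Omega$ is invariant under sign changes of the $z_i$, each summand vanishes on $\Omega$.
Then $p$ has five roots and each $l_i$ has three, while no product $z_iz_j$ vanishes on all of $\Omega$.
Hence the five quadrics span $\I_2(\Omega)$.
Their complex zero locus is a curve without isolated points.
\end{example}

\subsection{Trigonometric moments and identifiability on the torus}

Let $d\ge2$ and $\Omega=\{z_1,\dots,z_M\}\subset\T^d$, and let $D$ be the diagonal matrix of non-zero complex coefficients.
With the Fourier matrix $F_n:=(z_j^\alpha)_{j=1,\dots,M;\,\alpha\in\{0,\dots,n\}^d}$, the entries of $T_n:=F_n^*DF_n$ are the trigonometric moments with frequencies in $\{-n,\dots,n\}^d$.
Kernel vectors are read as polynomials of degree at most $n$ in each variable.
We make no assumption on their zeros off the torus.

\begin{thm}\label{thm:torus}
If $n\ge2$ and $\Omega=\V_{\T^d}(\ker T_n)$, then $\rank F_k=\rank T_k=M$ for all
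\begin{equation*}
 k\ge\max\{dn-1,\ 2^{d-2}(n+d-3)\}.
\end{equation*}
For all $d,n\ge2$ there is a positive ensemble with $\Omega=\V_{\T^d}(\ker T_n)$ and $\rank F_{dn-2}<M$.
Thus the bounds $2n-1$ on $\T^2$ and $3n-1$ on $\T^3$ are optimal.
\end{thm}
\begin{proof}
In each coordinate, the map $[s:t]\mapsto(s+\mathrm it)/(s-\mathrm it)$ identifies $\PP^1(\R)$ with $\T$.
After clearing denominators, the polynomials of degree at most $n$ in each variable become the forms of degree $n$ on $X=(\PP^1)^d$.
Replacing the forms in $\ker T_n$ by their real and imaginary parts does not change their common zeros in $X(\R)$.
We apply Theorem~\ref{thm:main} with $m=d$ and $\rho=d-1$, noting that
\begin{equation*}
 2^{v-1}\big((d-v)(n-1)+d-2\big)\le2^{d-2}(n+d-3),\qquad v\le d-1.
\end{equation*}
So $F_k$ is surjective, $F_k^*D$ is injective, and $\rank T_k=M$.

For the lower bound, let $A\subset\T$ be the disjoint union of sets $A_1,\dots,A_d$ with $n$ elements each.
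The polynomials $\prod_{i=1}^d\omega_{A_l}(\zeta_i)$, $l=1,\dots,d$, in the variables $\zeta_1,\dots,\zeta_d$ have the zero locus
\begin{equation*}
 \Omega=\bigcup_\pi A_{\pi(1)}\times\dots\times A_{\pi(d)},
\end{equation*}
where $\pi$ runs through all permutations.
For positive coefficients we have $\ker T_n=\ker F_n$, and hence $\Omega=\V_{\T^d}(\ker T_n)$.
Give a point $\zeta$ in the part belonging to $\pi$ the weight $c_\zeta:=\sgn(\pi)/\prod_i\omega_A'(\zeta_i)$.
Then
\begin{equation*}
 \sum_{\zeta\in\Omega}c_\zeta\zeta^\alpha=\det\Big(\sum_{a\in A_l}\frac{a^{\alpha_i}}{\omega_A'(a)}\Big)_{l,i=1,\dots,d}.
\end{equation*}
For $\alpha\in\{0,\dots,dn-2\}^d$, the rows of this matrix add up to zero by \eqref{eq:divdiff}.
Thus the rows of $F_{dn-2}$ are linearly dependent.
\end{proof}

\subsection{Spherical moments and identifiability on the sphere}

Let $d\ge3$ and $\Omega=\{x_1,\dots,x_M\}\subset\Sp^{d-1}$, and let $D$ be the diagonal matrix of non-zero real coefficients.
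The matrix $Y_n$ represents evaluation at $\Omega$ in a basis of real spherical harmonics of degree up to $n$, and $\tilde H_n=Y_n^\top DY_n$ depends only on the moments of order up to $2n$.
We set
\begin{equation*}
 k(d,n):=\max\{(d-1)(n-1)+1,\ 2^{d-3}(n-1)\}.
\end{equation*}

\begin{thm}\label{thm:sphere}
Let $n\ge2$ and let all points of $\Omega$ be isolated points of $\V_{\Sp^{d-1}}(P)$ for some $P\subset\Pi_n$.
This holds in particular if $\Omega=\V_{\Sp^{d-1}}(\ker\tilde H_n)$.
Then
\begin{equation*}
 \rank Y_k=\rank\tilde H_k=M\qquad\text{for all }k\ge k(d,n).
\end{equation*}
For all $d\ge3$ and $n\ge2$ there is a positive ensemble with $\Omega=\V_{\Sp^{d-1}}(\ker\tilde H_n)$ and $\rank Y_{(d-1)(n-1)}<M$.
Thus the bounds $2n-1$ on $\Sp^2$, $3n-2$ on $\Sp^3$, and $4n-3$ on $\Sp^4$ are optimal.
\end{thm}
\begin{proof}
The sphere is the set of real points of the smooth quadric $X=\{\xi_1^2+\dots+\xi_d^2=\xi_0^2\}\subset\PP^d$.
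The forms of degree $k$ on $X$ are the restrictions of homogeneous polynomials, so they correspond to the complex polynomials of degree at most $k$ on the sphere.
Theorem~\ref{thm:main} with $m=d-1$ and $\rho=1$, together with $2^{v-1}(m-v)\le2^{m-2}$, gives $\rank Y_k=M$.
Then $Y_k^\top D$ is injective and $\rank\tilde H_k=M$.

For the lower bound, let $A$ consist of $n$ real numbers of modulus less than $(d-1)^{-1/2}$, and let
\begin{equation*}
 \Omega:=\{\xi\in\Sp^{d-1}:\xi_1,\dots,\xi_{d-1}\in A\},\qquad c_\xi:=\frac1{\xi_d\prod_{i<d}\omega_A'(\xi_i)}.
\end{equation*}
For positive coefficients, $\ker\tilde H_n=\ker Y_n$ contains the polynomials $\omega_A(\xi_i)$, $i<d$, and thus cuts out $\Omega$.
On the sphere, a polynomial $p$ of degree at most $(d-1)(n-1)$ equals $p_0+\xi_dp_1$, where $p_0$ and $p_1$ depend only on $\xi_1,\dots,\xi_{d-1}$ and $\deg p_1<(d-1)(n-1)$.
The contributions of $p_0$ cancel under $\xi_d\mapsto-\xi_d$, and Remark~\ref{rem:grid} gives
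\begin{equation}\label{eq:relation}
 \sum_{\xi\in\Omega}c_\xi p(\xi)=2\sum_{a\in A^{d-1}}\frac{p_1(a)}{\prod_{i<d}\omega_A'(a_i)}=0.
\end{equation}
Hence the rows of $Y_{(d-1)(n-1)}$ are linearly dependent.
\end{proof}

As a consequence, $\Sp^2$ is the only one of these spheres on which success of the first step of Prony's method guarantees success of the second step without further data.

\begin{corollary}
Let $n\ge2$.
If $d=3$ and $\Omega=\V_{\Sp^2}(\ker\tilde H_n)$, then the moments of order up to $2n-1$ determine the coefficients on $\Omega$.
If $d\ge4$ and $n\ge3$, then there are distinct positive ensembles with the same moments of order up to $2n$ and the same support $\Omega=\V_{\Sp^{d-1}}(\ker\tilde H_n)$.
\end{corollary}
\begin{proof}
The first claim follows from $k(3,n)=2n-1$.
In the second case we have $(d-1)(n-1)\ge2n$.
By \eqref{eq:relation}, the coefficients $1+\eta c_\xi$ and $1-\eta c_\xi$ with a small $\eta>0$ give the same moments.
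\end{proof}

In \cite[Cor.~3.15]{KuMoOh16}, the success of Prony's method is used to construct a dual certificate.
We obtain a statement in the opposite direction which needs neither separation, nor positivity, nor non-degeneracy of the certificate.

\begin{corollary}
Let $n\ge2$ and let $p\in\Pi_n$ satisfy $|p|\le1$ on $\Sp^{d-1}$, with equality exactly on the finite set $\Omega\ne\emptyset$.
Then, for $k=k(d,n)$ and arbitrary non-zero real coefficients,
\begin{equation*}
 \rank Y_k=M\qquad\text{and}\qquad\Omega=\V_{\Sp^{d-1}}(\ker\tilde H_{k+1}).
\end{equation*}
\end{corollary}
\begin{proof}
The set $C\supset\Omega$ of critical points of $p$ on the sphere is the zero locus of the polynomials $\xi_i\partial_jp-\xi_j\partial_ip\in\Pi_n$.
If a point of $\Omega$ were not isolated in $C$, then the curve selection lemma would give a non-constant analytic arc in $C$ starting at this point.
As $p$ is constant along such an arc, $\Omega$ would be infinite.
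So Theorem~\ref{thm:sphere} gives $\rank Y_k=\rank Y_{k+1}=M$.
Hence $\ker\tilde H_{k+1}=\ker Y_{k+1}$, and this kernel cuts out $\Omega$ by \cite[Lem.~3.12]{KuMoOh16}.
\end{proof}

\section{Summary}

A support which Prony's method identifies at degree $n$ from real zeros admits interpolation in a degree linear in $n$, in every dimension and regardless of the complex zeros of the kernel polynomials.
We determined the exact worst case on $\R^d$ for $d\le4$, on $\T^2$ and $\T^3$, and on $\Sp^2$, $\Sp^3$, and $\Sp^4$, and obtained a linear degree bound for zero-dimensional real radicals.
In dimension $m\ge5$, the optimal asymptotic factor in front of $n$ lies between $m$ and $2^{m-2}$, and its value remains open.

\end{document}
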